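\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\title{Sharp Competitive Ratios for On-Line Tropical Optimization under Difference Constraints with Application to Location Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\maketitle

\begin{abstract}
We study minimax problems over the max-plus semifield in which the unknown vector must be fixed one coordinate at a time. The box and difference constraints are known in advance, and so are the interaction costs, which are nondecreasing functions of differences of coordinates. The Chebyshev-type cost of each coordinate is disclosed only when its turn comes. For four classes of problems, we find the least ratio to the off-line minimum that can be guaranteed in all dimensions, and attain it by one explicit rule based on the Kleene star. With equally weighted coordinates, the ratio is $2$ without interaction, $7/3$ for the tropical pseudoquadratic objective, $(3+\sqrt{5})/2$ for convex interaction costs, and $3$ for lower semicontinuous ones. Randomization does not improve the first three values. We also prove that a bounded tropical polyhedron allows a finite ratio for every order of coordinates only if it can be defined by box and difference constraints. The results are applied to the sequential minimax location of interacting facilities with Chebyshev distance.
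\end{abstract}

\section{Introduction}

Tropical mathematics deals with semirings whose addition is idempotent, the main example being the real numbers under maximum and sum. Accounts of the subject are given by Cuninghame-Green \cite{CG}, Baccelli et al.\ \cite{BCOQ} and Butkovi\v{c} \cite{But}. Constraints on differences of unknowns are linear in this setting, and many minimax problems with such constraints can be solved by a formula.

Location analysis supplies a number of these problems. Krivulin \cite{K14} found all solutions of the minimax single facility problem with Chebyshev distance under box and difference constraints. He later added a matrix term to the objective \cite{K17} and weights to the distances \cite{K20}. Problems with several interacting facilities were reduced to network computations by Dearing and Francis \cite{DF}, and by Francis, Lowe and Ratliff \cite{FLR}.

These solutions use all the data at once. However, facilities are often opened one after another, and a site has to be chosen before the clients of later facilities are known. One then wants to know how much of the optimum can be retained, and by what rule. The usual measure is the competitive ratio \cite{BE}, the worst-case quotient of the value obtained on-line and the minimum computed with full information.

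Two earlier results are close to this question. Dechter, Meiri and Pearl \cite{DMP} showed that a system of difference constraints, once closed under shortest paths, can be solved coordinate by coordinate without backtracking. Cummings and Durfee \cite{CD} enforced Lipschitz constraints on a lattice of subsets by moving each value in turn to the nearest admissible one, and obtained a factor of $2$ in the Chebyshev error. In both cases the constraints are fixed. When the interaction between coordinates belongs to the objective, the level at which it should be held depends on future data. On-line problems of this kind have been studied for sums of costs with interaction between consecutive decisions \cite{Ban,Goel}. We do not know of corresponding results for minimax objectives.

In this paper, we find the exact competitive ratios for minimax objectives with an arbitrary pattern of interaction that is known in advance. For equal weights they are $2$, $7/3$, $(3+\sqrt{5})/2$ and $3$, according to the type of interaction. The first value extends the bound of \cite{CD} to the problem of \cite{K14}. The other three are our main result. For convex and for general interaction, we obtain the whole trade-off between the two parts of the objective, together with its dependence on the weights. We then show that the constraints of \cite{K14} cannot be extended: every other bounded tropical polyhedron has an infinite ratio for some order of coordinates.

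As in \cite{K14}, we represent the level sets of the objective by a parametrized linear inequality. The rule applies the nearest-value step of \cite{CD} to a level set that is inflated by a constant factor. To analyze it, we trace each error back along a chain of active constraints, cut the chain into blocks, and compare each block with the optimal solution of a different truncated problem. The cuts are chosen by the standard devices of geometric scaling \cite{CK} and shifting \cite{HM}. A linear recurrence provides matching examples.

Section~\ref{S-PDN} fixes the notation, and Section~\ref{S-SLI} recalls how partial solutions of linear inequalities are extended. Section~\ref{S-OP} contains the main theorem, its proof and particular cases. Two-sided constraints are treated in Section~\ref{S-TS}, and location problems in Section~\ref{S-ALA}.

\section{Preliminary Definitions and Notation}
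\label{S-PDN}

\subsection{Max-Plus Semifield}

We work in the set $\mathbb{R}\cup\{-\infty\}$ with addition $x\oplus y=\max(x,y)$ and multiplication $x\otimes y=x+y$. Operations on matrices and vectors printed in bold are tropical. All other formulas use ordinary arithmetic. In particular, $\lambda\theta$ is the usual product of two numbers.

\subsection{Matrix and Vector Algebra}

Matrices are added entry-wise and multiplied by the formula $\{\bm{A}\bm{B}\}_{ij}=\max_{k}(a_{ik}+b_{kj})$. A vector is regular if all its entries are finite. For a regular column $\bm{x}$, the row with entries $-x_{i}$ is denoted by $\bm{x}^{-}$. Thus, $\bm{x}^{-}\bm{r}\oplus\bm{r}^{-}\bm{x}$ is the Chebyshev distance $\max_{i}|x_{i}-r_{i}|$.

The Kleene star of a matrix $\bm{B}$ of order $n$ is
$$
\bm{B}^{\ast}=(b_{ij}^{\ast})=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1},
$$
where $\bm{I}$ has $0$ on the diagonal and $-\infty$ elsewhere.

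\section{Solutions to Linear Inequalities}
\label{S-SLI}

The inequality $\bm{B}\bm{x}\leq\bm{x}$ is the system of difference constraints $b_{ij}+x_{j}\leq x_{i}$. If it has a regular solution, then $\bm{B}\bm{B}^{\ast}\leq\bm{B}^{\ast}$ and $b_{ii}^{\ast}=0$ for all $i$ \cite{BCOQ,But}. The next statement is known \cite{DMP}, and we include its short proof.

\begin{lemma}\label{L-ext}
Suppose that $\bm{B}\bm{x}\leq\bm{x}$ has a regular solution and that all entries of $\bm{B}^{\ast}$ are finite. Put $c_{ij}=-b_{ji}^{\ast}$.
\begin{enumerate}
\item Real numbers $x_{i}$, given for $i$ in a non-empty set $S$, extend to a regular solution if and only if $x_{i}-x_{j}\leq c_{ij}$ for all $i,j\in S$.
\item The number $c_{ij}$ is the maximum of $x_{i}-x_{j}$ over all regular solutions. In particular, $c_{ij}\leq c_{ik}+c_{kj}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A regular solution satisfies $\bm{B}^{\ast}\bm{x}\leq\bm{x}$, that is, $x_{i}-x_{j}\leq c_{ij}$ for all $i,j$. Conversely, let these inequalities hold on $S$, and let $\bm{u}$ have the entries $x_{i}$ on $S$ and $-\infty$ elsewhere. Then $\bm{B}^{\ast}\bm{u}$ is a regular solution that agrees with $\bm{u}$ on $S$. For $S=\{i\}$ and $x_{i}=0$, its entry $j$ equals $-c_{ij}$, which proves the second statement.
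\end{proof}

\section{On-Line Optimization Problems}
\label{S-OP}

We first recall the off-line problems, then formulate a general on-line problem and solve it. The off-line problems reappear as its particular cases.

\subsection{Previous Results}

Let $\bm{B}$ be a matrix of order $n$, and $\bm{g},\bm{h}$ be regular vectors. Throughout this section, the feasible set
\begin{equation}
K=\{\bm{x}\in\mathbb{R}^{n}:\ \bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}\}
\label{E-K}
\end{equation}
is assumed to be non-empty. Given regular vectors $\bm{p}$ and $\bm{q}$, the problem of \cite{K14} is to
\begin{equation}
\text{minimize}\quad\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}
\qquad\text{subject to}\quad\bm{x}\in K.
\label{P-lin}
\end{equation}
It is shown there that the minimum is the largest of the numbers $\frac{1}{2}(\bm{q}^{-}\bm{B}^{\ast}\bm{p})$, $\bm{h}^{-}\bm{B}^{\ast}\bm{p}$ and $\bm{q}^{-}\bm{B}^{\ast}\bm{g}$, and that the solutions form the image of a box under $\bm{B}^{\ast}$. A complete solution is also available \cite{K17} for the pseudoquadratic problem
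\begin{equation}
\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}
\qquad\text{subject to}\quad\bm{x}\in K.
\label{P-quad}
\end{equation}
In both solutions, every coordinate of $\bm{x}$ may depend on all entries of $\bm{p}$ and $\bm{q}$.

\subsection{New Problem with Sequentially Disclosed Data}

An \emph{interaction cost} is a function
$$
G(\bm{x})=\max_{1\leq i,j\leq n}\varphi_{ij}(x_{j}-x_{i}),
$$
where each $\varphi_{ij}:\mathbb{R}\to[0,\infty)$ is nondecreasing and lower semicontinuous. A \emph{local cost} with weight $w>0$ and center $r$ is a function $f$ such that
\begin{equation}
f(t)\geq w|t-r|,
\qquad
|f(t)-f(s)|\leq w|t-s|,
\qquad s,t\in\mathbb{R}.
\label{E-local}
\end{equation}
We call it \emph{simple} if $f(t)=w|t-r|$. Given local costs $f_{k}$ with weights $w_{k}$ and centers $r_{k}$, consider the problem
\begin{equation}
\text{minimize}\quad\max\{G(\bm{x}),f_{1}(x_{1}),\ldots,f_{n}(x_{n})\}
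\qquad\text{subject to}\quad\bm{x}\in K,
\label{P-gen}
\end{equation}
and denote its minimum by $\theta$.

An on-line problem is specified by $K$, $G$ and the weights, which are known in advance. The input is disclosed in stages: $f_{k}$ and $r_{k}$ become known at stage $k$. A \emph{policy} chooses $x_{k}$ as a function of the input of the first $k$ stages, and must always produce a vector in $K$. For $\alpha,\lambda\geq0$, it is \emph{$(\alpha,\lambda)$-competitive} if, on every input,
$$
\max_{k}f_{k}(x_{k})\leq\alpha\theta,
\qquad
G(\bm{x})\leq\lambda\theta.
$$
It has \emph{ratio} $\rho$ if it is $(\rho,\rho)$-competitive. Policies are deterministic unless stated otherwise. For a randomized policy, the input is fixed independently of the random choices, and the two costs are replaced by their expectations.

For $\kappa\geq1$, let $\mathcal{C}_{2}(\kappa)$ be the class of all on-line problems, in all dimensions, whose weights satisfy
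\begin{equation}
w_{k}\leq\kappa w_{j}\qquad\text{for all }j<k.
\label{E-kappa}
\end{equation}
Its subclass $\mathcal{C}_{1}(\kappa)$ consists of the problems in which all $\varphi_{ij}$ are convex, and $\mathcal{C}_{0}(\kappa)$ of those with $G=0$. Equal or decreasing weights correspond to $\kappa=1$.

To describe the rule, we introduce the minima of the truncated problems,
$$
\theta_{k}=\min_{\bm{x}\in K}\max\{G(\bm{x}),f_{1}(x_{1}),\ldots,f_{k}(x_{k})\}.
$$
They are attained since $K$ is compact, and $0\leq\theta_{1}\leq\cdots\leq\theta_{n}=\theta$. The number $\theta_{k}$ is known at stage $k$. A vector that attains it is called \emph{optimal at stage $k$}.

Let $K(\tau)=\{\bm{x}\in K:G(\bm{x})\leq\tau\}$, and append the coordinate $x_{0}=0$ to every vector. If $K(\tau)$ is non-empty, it is defined by the inequality $\bm{B}_{\tau}\bm{x}\leq\bm{x}$, where $\{\bm{B}_{\tau}\}_{00}=0$ and, for $i,j\geq1$,
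$$
\{\bm{B}_{\tau}\}_{ij}=\max\bigl(b_{ij},-\sup\{t:\varphi_{ij}(t)\leq\tau\}\bigr),
\quad
\{\bm{B}_{\tau}\}_{i0}=g_{i},
\quad
\{\bm{B}_{\tau}\}_{0j}=-h_{j}.
$$
All entries of $\bm{B}_{\tau}^{\ast}$ are finite, and Lemma~\ref{L-ext} gives
\begin{equation}
c_{ij}(\tau):=-\{\bm{B}_{\tau}^{\ast}\}_{ji}=\max\{x_{i}-x_{j}:\bm{x}\in K(\tau)\}.
\label{E-c}
\end{equation}
Hence, $c_{ij}$ is nondecreasing in $\tau$, and it is concave when $G$ is convex.

Fix $\lambda>1$. The rule takes the point $x_{k}$ nearest to $r_{k}$ in the interval
\begin{equation}
\max_{0\leq j<k}\bigl(x_{j}-c_{jk}(\lambda\theta_{k})\bigr)
\leq x_{k}\leq
\min_{0\leq j<k}\bigl(x_{j}+c_{kj}(\lambda\theta_{k})\bigr).
\label{E-rule}
\end{equation}
The sets $K(\lambda\theta_{k})$ are non-empty and increase with $k$. By Lemma~\ref{L-ext} and induction, the interval is non-empty and $x_{0},\ldots,x_{k}$ extend to a vector in $K(\lambda\theta_{k})$. The rule is therefore a policy, and its output satisfies $G(\bm{x})\leq\lambda\theta$.

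\begin{theorem}\label{T-main}
Let $\sigma\in\{0,1,2\}$, $\kappa\geq1$, $\lambda>1$, and
$$
\alpha_{\sigma}=1+\kappa+\frac{\sigma\kappa}{\lambda-1}.
$$
\begin{enumerate}
\item Rule \eqref{E-rule} is $(\alpha_{\sigma},\lambda)$-competitive for every problem in $\mathcal{C}_{\sigma}(\kappa)$.
\item If $\alpha<\alpha_{\sigma}$, then some problem in $\mathcal{C}_{\sigma}(\kappa)$ has no $(\alpha,\lambda)$-competitive policy, even for simple local costs. For $\sigma\leq1$, this includes randomized policies.
\end{enumerate}
Consequently, the least ratio achievable throughout $\mathcal{C}_{\sigma}(\kappa)$ is
\begin{equation}
\rho_{\sigma}(\kappa)=1+\frac{\kappa+\sqrt{\kappa^{2}+4\sigma\kappa}}{2},
\label{E-rho}
\end{equation}
and the rule attains it with $\lambda=\rho_{\sigma}(\kappa)$. In particular,
$$
\rho_{0}(1)=2,\qquad\rho_{1}(1)=\frac{3+\sqrt{5}}{2},\qquad\rho_{2}(1)=3.
$$
\end{theorem}

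Formula \eqref{E-rho} follows from the two statements by solving the equation $\alpha_{\sigma}=\lambda$. Note that $\alpha_{1}$ and $\alpha_{2}$ tend to infinity as $\lambda\to1$. Thus, a policy that keeps the interaction cost within the optimum cannot bound the local costs by any factor independent of the dimension.

\subsection{Derivation of the Upper Bounds}

Let $\bm{x}$ be the output of the rule. Fix $k$ and a vector $\bm{y}$ optimal at stage $k$, and put $\varepsilon=\kappa/w_{k}$ and $r_{0}=0$. We show that
\begin{equation}
|y_{k}-x_{k}|\leq\varepsilon\theta_{k}\left(1+\frac{\sigma}{\lambda-1}\right).
\label{E-goal}
\end{equation}
Since $f_{k}(x_{k})\leq\theta_{k}+w_{k}|y_{k}-x_{k}|$ by \eqref{E-local}, this gives the first statement of the theorem. Changing the signs of all coordinates preserves the classes and the rule, so it suffices to bound $y_{k}-x_{k}$.

By \eqref{E-local} and \eqref{E-kappa}, every vector $\bm{z}$ optimal at a stage $l\leq k$ satisfies
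\begin{equation}
|z_{j}-r_{j}|\leq\varepsilon\theta_{l},\qquad0\leq j\leq l.
\label{E-near}
\end{equation}

We construct a chain of indices starting from $i_{0}=k$. If $x_{i_{t}}<r_{i_{t}}$, then $x_{i_{t}}$ is the right end of its interval \eqref{E-rule}, and we choose an index $i_{t+1}<i_{t}$ that attains the minimum there. The chain stops at an index $i_{m}\geq0$ with $x_{i_{m}}\geq r_{i_{m}}$. If $m=0$, then $y_{k}-x_{k}\leq y_{k}-r_{k}\leq\varepsilon\theta_{k}$, as required.

Suppose that $m\geq1$. For $0\leq t<m$, write $\tau_{t}=\theta_{i_{t}}$ and $c_{t}=c_{i_{t}i_{t+1}}$. Then $\theta_{k}=\tau_{0}\geq\cdots\geq\tau_{m-1}$, and
\begin{equation}
x_{k}-r_{i_{m}}\geq x_{k}-x_{i_{m}}=\sum_{t=0}^{m-1}c_{t}(\lambda\tau_{t}).
\label{E-chain}
\end{equation}
All $\tau_{t}$ are positive. Indeed, if $\theta_{i}=0$, then $r_{1},\ldots,r_{i}$ extend to a vector in $K(0)$, and the rule takes $x_{j}=r_{j}$ for all $j\leq i$.

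The next lemma gives one bound for each way of cutting the chain.

\begin{lemma}\label{L-cut}
Let $P\subseteq\{0,\ldots,m-1\}$ contain $0$, and let $\pi(t)$ be the largest element of $P$ not exceeding $t$. Then
\begin{equation}
y_{k}-x_{k}\leq\varepsilon\tau_{0}+2\varepsilon\sum_{s\in P\setminus\{0\}}\tau_{s}
+\sum_{t=0}^{m-1}\bigl(c_{t}(\tau_{\pi(t)})-c_{t}(\lambda\tau_{t})\bigr).
\label{E-cut}
\end{equation}
\end{lemma}
\begin{proof}
For $s\in P$, let $s'$ be the next element of $P\cup\{m\}$. Take a vector $\bm{z}$ optimal at stage $i_{s}$, with $\bm{z}=\bm{y}$ if $s=0$. Since $\bm{z}\in K(\tau_{s})$, relations \eqref{E-c} and \eqref{E-near} give
$$
z_{i_{s}}-r_{i_{s'}}\leq\varepsilon\tau_{s}+\sum_{t=s}^{s'-1}c_{t}(\tau_{s}).
$$
For $s\ne0$, we use \eqref{E-near} again to replace $z_{i_{s}}$ by $r_{i_{s}}$ at the price of another $\varepsilon\tau_{s}$. The left sides then add up to $y_{k}-r_{i_{m}}$. It remains to subtract \eqref{E-chain}.
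\end{proof}

\begin{proof}[Proof of the first statement of Theorem~\ref{T-main}]
If $\sigma=0$, the functions $c_{t}$ are constant, and $P=\{0\}$ yields \eqref{E-goal}.

If $\sigma=2$, we build $P$ from $0$ by letting each element $s$ be followed by the least $t$ such that $s<t<m$ and $\lambda\tau_{t}<\tau_{s}$, as long as one exists. Then $\tau_{\pi(t)}\leq\lambda\tau_{t}$ for all $t$, so the last sum in \eqref{E-cut} is nonpositive. The first sum is at most $\tau_{0}(\lambda^{-1}+\lambda^{-2}+\cdots)=\tau_{0}/(\lambda-1)$, and \eqref{E-goal} follows.

Let $\sigma=1$. The function $c_{t}$ is concave and nondecreasing on $[\tau_{t},\infty)$, and $\lambda\tau_{t}$ is an interior point of this interval. Hence, there are numbers $\beta_{t}\geq0$ such that
\begin{equation}
c_{t}(\tau)-c_{t}(\lambda\tau_{t})\leq\beta_{t}(\tau-\lambda\tau_{t}),
\qquad\tau\geq\tau_{t}.
\label{E-slope}
\end{equation}
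We use these slopes as lengths to lay the chain out on a line. Put $u_{0}=0$ and $u_{t+1}=u_{t}+\beta_{t}$. Define $T(u)=\tau_{t}$ for $u_{t}\leq u<u_{t+1}$, and $T(u)=\tau_{0}$ for $u<0$. Let
$$
J=\sum_{t=0}^{m-1}\beta_{t}\tau_{t}=\int_{0}^{u_{m}}T(u)\,du.
$$
Since $T$ is nonnegative, we have
\begin{equation}
\int_{0}^{u_{m}}T(u-\eta)\,du\leq J+\eta\tau_{0},\qquad\eta\geq0.
\label{E-shift}
\end{equation}

Let $\Gamma$ be a two-sided infinite arithmetic progression, and denote by $\lfloor u\rfloor_{\Gamma}$ its largest element not exceeding $u$. Let $P$ consist of $0$ and of those $t$ for which $[u_{t},u_{t+1})$ meets $\Gamma$. For $u\in[u_{t},u_{t+1})$, the point $\lfloor u\rfloor_{\Gamma}$ is either negative or lies in an interval with an index $s\in P$, $s\leq t$. In both cases, $\tau_{\pi(t)}\leq T(\lfloor u\rfloor_{\Gamma})$. Now \eqref{E-cut} and \eqref{E-slope} give
\begin{equation}
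y_{k}-x_{k}\leq\varepsilon\tau_{0}+2\varepsilon\sum_{u\in\Gamma\cap[0,u_{m})}T(u)
+\int_{0}^{u_{m}}T(\lfloor u\rfloor_{\Gamma})\,du-\lambda J.
\label{E-grid}
\end{equation}

Take $\Gamma=\xi+\Delta\mathbb{Z}$, and average over $\xi\in[0,\Delta)$. The mean of the sum is $J/\Delta$. For each $u$, the difference $u-\lfloor u\rfloor_{\Gamma}$ is uniform on $[0,\Delta)$. By \eqref{E-shift}, the mean of the integral is thus at most $J+\Delta\tau_{0}/2$. We obtain
$$
y_{k}-x_{k}\leq\left(\varepsilon+\frac{\Delta}{2}\right)\tau_{0}
+\left(\frac{2\varepsilon}{\Delta}+1-\lambda\right)J.
$$
The choice $\Delta=2\varepsilon/(\lambda-1)$ removes the last term and gives \eqref{E-goal}.
\end{proof}

\subsection{Derivation of the Lower Bounds}

We start by observing that a policy has to be competitive at every stage.

\begin{lemma}\label{L-stop}
If a policy is $(\alpha,\lambda)$-competitive for simple local costs, then on every such input
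$$
f_{i}(x_{i})\leq\alpha\theta_{k},\qquad\varphi_{ij}(x_{j}-x_{i})\leq\lambda\theta_{k},
\qquad1\leq i,j\leq k\leq n.
$$
\end{lemma}
\begin{proof}
Let $\bm{y}$ be optimal at stage $k$, and replace $r_{l}$ by $y_{l}$ for all $l>k$. The minimum becomes $\theta_{k}$, whereas the first $k$ decisions do not change.
\end{proof}

\begin{proof}[Proof of the second statement of Theorem~\ref{T-main}]
All our examples have $m+1$ unknowns, which we number backwards: $z_{m}$ is chosen first and $z_{0}$ last. The weight of $z_{0}$ is $1$, and the other weights are $1/\kappa$. The local costs are simple, with centers
$$
0=R_{m}\leq\cdots\leq R_{1},\qquad R_{0}=R_{1}+\kappa+1.
$$
The constraints are $z_{0}=z_{1}$ and $-\kappa\leq z_{t}\leq R_{0}$. The only interactions are between $z_{t}$ and $z_{t+1}$ for $1\leq t<m$. Each costs $0$ when $z_{t}=z_{t+1}$, and at most $1$ when $z_{t}-z_{t+1}=R_{t}-R_{t+1}$.

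The vector with $y_{t}=R_{t}+\kappa$ for $t\geq1$ and $y_{0}=y_{1}$ shows that $\theta\leq1$. The minimum at the first stage is $0$. By Lemma~\ref{L-stop}, an $(\alpha,\lambda)$-competitive policy therefore satisfies
\begin{equation}
z_{m}=0,\qquad\alpha\geq R_{0}-z_{0}=1+\kappa+R_{1}-z_{1}.
\label{E-low}
\end{equation}

\emph{Case $\sigma=0$.} With $m=1$, this gives $\alpha\geq1+\kappa$.

\emph{Case $\sigma=2$.} Take $\mu>\lambda$ and put $\tau_{t}=\mu^{-t}$. For $1\leq t<m$, let $R_{t}=R_{t+1}+2\kappa\tau_{t}$, and let the interaction cost be $\tau_{t-1}$ whenever $z_{t}\ne z_{t+1}$.

When $R_{s}$ is disclosed, $1\leq s<m$, the truncated minimum is at most $\tau_{s}$. This is shown by the vector with $y_{t}=R_{t}$ for $t>s+1$ and $y_{t}=R_{s+1}+\kappa\tau_{s}$ for $t\leq s+1$. Since $\tau_{s-1}>\lambda\tau_{s}$, Lemma~\ref{L-stop} forces $z_{s}=z_{s+1}$. Thus, $z_{1}=0$ and
$$
\alpha\geq1+\kappa+2\kappa\sum_{t=1}^{m-1}\mu^{-t}.
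$$
The right side tends to $\alpha_{2}$ as $m\to\infty$ and $\mu\to\lambda$.

\emph{Case $\sigma=1$.} Take an integer $M\geq1$ and a number $\delta>0$, and let the interaction costs be $|z_{t}-z_{t+1}|/\delta$. Put $\mu=1+2\kappa/(M\delta)$, and define
$$
\tau_{t}=1\quad(t\leq0),
\qquad
\tau_{t}=\frac{\tau_{t-1}+\cdots+\tau_{t-M}}{\mu M}\quad(t\geq1).
$$
The sequence is nonincreasing by induction, because $\tau_{1}<1$ and $\tau_{t+1}-\tau_{t}=(\tau_{t}-\tau_{t-M})/(\mu M)$ for $t\geq1$. Hence, $\tau_{t}\leq\tau_{t-M}/\mu$ for $t\geq1$, and the sum $Q=\sum_{t\geq1}\tau_{t}$ is finite. Summation of the recurrence gives $\mu MQ=\sum_{i=1}^{M}(i+Q)$, so that $Q=(M+1)/(2(\mu-1))$.

We choose the centers
$$
R_{t}=\delta\sum_{v=t}^{m-1}\tau_{v-M},\qquad1\leq t\leq m,
$$
and note that $R_{t}-R_{t+1}\leq\delta$, as required. For $1\leq s<t\leq m$, monotonicity and the recurrence yield
\begin{align*}
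R_{s}-R_{t}-\delta\tau_{s}(t-s)
&=\delta\sum_{v=s}^{t-1}(\tau_{v-M}-\tau_{s})\\
&\leq\delta\sum_{i=1}^{M}(\tau_{s-i}-\tau_{s})
=\delta M(\mu-1)\tau_{s}=2\kappa\tau_{s}.
\end{align*}
It follows that $|R_{v}-R_{t}|\leq\tau_{s}(2\kappa+\delta|v-t|)$ for all $v,t\geq s$. Define
$$
y_{t}=\max_{s\leq v\leq m}(R_{v}-\kappa\tau_{s}-\delta\tau_{s}|v-t|)\quad(t\geq s),
\qquad y_{t}=y_{s}\quad(t<s).
$$
This vector is feasible, satisfies $|y_{t}-R_{t}|\leq\kappa\tau_{s}$ for $t\geq s$, and has consecutive differences of size at most $\delta\tau_{s}$. So the truncated minimum is again at most $\tau_{s}$ when $R_{s}$ is disclosed.

Lemma~\ref{L-stop} now gives $z_{s}-z_{s+1}\leq\lambda\delta\tau_{s}$ for $1\leq s<m$, whence $z_{1}\leq\lambda\delta Q$. On the other hand, $R_{1}\to\delta(M+Q)$ as $m\to\infty$. If an $(\alpha,\lambda)$-competitive policy exists for every $m$, then \eqref{E-low} implies
\begin{equation}
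\alpha\geq1+\kappa+\delta\left(M-\frac{(\lambda-1)(M+1)}{2(\mu-1)}\right).
\label{E-lowM}
\end{equation}
For $\delta=2\kappa/(M(\lambda-1))$, we have $\mu=\lambda$, and the right side equals $1+\kappa+\kappa(1-1/M)/(\lambda-1)$. This tends to $\alpha_{1}$ as $M\to\infty$.

Finally, suppose that $G$ is convex and the local costs are simple. The expected decisions of a randomized policy form a deterministic policy, since $K$ is convex. By Jensen's inequality, its costs do not exceed the expected costs. The bounds for $\sigma\leq1$ therefore hold for randomized policies.
\end{proof}

\subsection{Particular Cases}

We return to problems \eqref{P-lin} and \eqref{P-quad}. Suppose that the matrices and the bounds are known, that $p_{k}$ and $q_{k}$ are disclosed at stage $k$, and that $\bm{p}\geq\bm{q}$. The last condition makes the objective nonnegative, and holds in the location problem of \cite{K14} when the addends are nonnegative.

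\begin{theorem}\label{T-quad}
Under these assumptions, the least ratio achievable for all problems \eqref{P-lin} is $2$, and the least ratio achievable for all problems \eqref{P-quad} is $7/3$. Both are attained by rule \eqref{E-rule} with $r_{k}=(p_{k}+q_{k})/2$ and $\lambda=7/3$. Neither can be improved by randomization.
\end{theorem}
\begin{proof}
The function $\max(p_{k}-t,t-q_{k})=|t-r_{k}|+(p_{k}-q_{k})/2$ is a local cost of weight $1$, which is simple if $p_{k}=q_{k}$. The result for \eqref{P-lin} is thus Theorem~\ref{T-main} with $\sigma=0$ and $\kappa=1$.

Problem \eqref{P-quad} corresponds to $\varphi_{ij}(t)=\max(0,a_{ij}+t)$, a form that is preserved by the change of signs. The entries of $\bm{B}_{\tau}$ with $i,j\geq1$ are $\max(b_{ij},a_{ij}-\tau)$. Hence, each $c_{ij}$ is a minimum of finitely many affine functions with nonnegative integer slopes, and we may take integer $\beta_{t}$ in \eqref{E-slope}. The function $T$ is then constant on the intervals $[l,l+1)$ with integer $l<u_{m}$.

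We average \eqref{E-grid}, where $\varepsilon=1$, over the three progressions $\mathbb{Z}$, $2\mathbb{Z}$ and $1+2\mathbb{Z}$. Each integer belongs to two of them, so the mean of the sum is $2J/3$. For each $u$, the value $T(\lfloor u\rfloor_{\Gamma})$ equals $T(u)$ twice and $T(u-1)$ once. By \eqref{E-shift}, the mean of the integral is at most $J+\tau_{0}/3$. Therefore,
$$
y_{k}-x_{k}\leq\frac{4}{3}\tau_{0}+\left(\frac{7}{3}-\lambda\right)J=\frac{4}{3}\theta_{k}.
$$
As before, this leads to $f_{k}(x_{k})\leq7\theta/3$.

The example for $\sigma=1$ with $\kappa=M=\delta=1$ has the form \eqref{P-quad}, and has $\mu=3$. With $\alpha=\lambda=\rho$, inequality \eqref{E-lowM} reads $\rho\geq3-(\rho-1)/2$, that is, $\rho\geq7/3$. Jensen's inequality extends this bound to randomized policies.
\end{proof}

\subsection{Numerical Example}

Consider problem \eqref{P-quad} with three unknowns, $\bm{x}^{-}\bm{A}\bm{x}=|x_{1}-x_{2}|$, and the constraints $x_{2}=x_{3}$ and $0\leq x_{i}\leq9$. Let $\bm{p}=\bm{q}=(0,3,9)^{T}$. Then $\theta_{1}=0$, $\theta_{2}=1$ and $\theta_{3}=3$, and the off-line solution is $(3,6,6)^{T}$.

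The rule with $\lambda=7/3$ takes $x_{1}=0$. At the second stage, it finds the interval $[0,7/3]$, and so ends with $x_{2}=x_{3}=7/3$. The value obtained is $20/3$.

By Lemma~\ref{L-stop}, any policy with ratio $\rho$ has $x_{1}=0$ and $x_{2}\leq\rho$, whence $9-\rho\leq3\rho$. Three unknowns thus already force a ratio of at least $9/4$.

\section{Problems with Two-Sided Constraints}
\label{S-TS}

The natural extension of \eqref{E-K} is a bounded tropical polyhedron
\begin{equation}
K=\{\bm{x}\in\mathbb{R}^{n}:\ \bm{U}\bm{x}\oplus\bm{u}\leq\bm{V}\bm{x}\oplus\bm{v},\ \ \bm{g}\leq\bm{x}\leq\bm{h}\},
\label{E-two}
\end{equation}
where the matrices have any number of rows and $\bm{g},\bm{h}$ are regular. Consider the on-line minimization of $\bm{x}^{-}\bm{r}\oplus\bm{r}^{-}\bm{x}$ over $K$. Let $\rho(K)$ be the infimum of those $\rho$ for which every order of coordinates admits a policy with ratio $\rho$.

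We use the Tietze--Nakajima theorem \cite{Val}: a closed connected subset of $\mathbb{R}^{n}$ is convex if each of its points has a neighborhood whose intersection with the set is convex. Tropical polytopes that are convex in the ordinary sense are studied in \cite{JK}.

\begin{theorem}\label{T-two}
Let $K$ be a non-empty set of the form \eqref{E-two}. Then $\rho(K)=1$ if $K$ is a box, $\rho(K)=2$ if $K$ can be written in the form \eqref{E-K} and is not a box, and $\rho(K)=\infty$ otherwise.
\end{theorem}
\begin{proof}
We use ordinary vector arithmetic in this proof. Suppose that a finite ratio $\rho$ is achievable for every order. We first show that $K$ has the form \eqref{E-K}.

For any $x,y\in K$ and $S\subseteq\{1,\ldots,n\}$, there is $z\in K$ such that
\begin{equation}
z_{i}=y_{i}\quad(i\in S),
\qquad
|z_{i}-x_{i}|\leq\rho\max_{j\in S}|x_{j}-y_{j}|\quad(i\notin S),
\label{E-lift}
\end{equation}
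where an empty maximum is $0$. Indeed, take a policy for an order that starts with $S$. On the input $y$, it must return $y$. Its output $z$ on the input that equals $y$ on $S$ and $x$ elsewhere then satisfies \eqref{E-lift}.

Put $N=\{0,\ldots,n\}$, and let $\widehat{K}$ consist of all $x\in\mathbb{R}^{N}$ with $(x_{i}-x_{0})_{i\geq1}\in K$. We identify $K$ with the section $x_{0}=0$. The set $\widehat{K}$ is closed under entry-wise maximum and addition of constants. It is described by finitely many conditions $x_{i}-x_{j}\leq c$, joined by conjunctions and disjunctions.

Fix $a\in K$. At a nearby point $a+v$, the conditions that are equalities at $a$ become $v_{i}\leq v_{j}$, and the others keep their truth values. Hence, there are $\eta>0$ and a cone $C$, described by conjunctions and disjunctions of conditions $v_{i}\leq v_{j}$, such that
$$
a+v\in\widehat{K}\iff v\in C,
\qquad\text{provided that }\max_{i}v_{i}-\min_{i}v_{i}\leq\eta.
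$$
The cone inherits closure under maximum from $\widehat{K}$. It is also preserved when a nondecreasing function is applied to all entries.

Let $\mathcal{F}$ be the family of sets $X\subseteq N$ whose indicator vectors $1_{X}$ lie in $C$. It contains $\emptyset$ and $N$, and is closed under union. A vector $v$ lies in $C$ if and only if all its level sets $\{i:v_{i}\geq t\}$ lie in $\mathcal{F}$. Necessity follows by applying a step function. Sufficiency holds because $v$ is the maximum of nondecreasing functions of the indicators of its level sets.

We claim that $\mathcal{F}$ is closed under intersection. Let $X,Y\in\mathcal{F}$ be named so that $0\in Y$ implies $0\in X$. Put $\epsilon=1/(\rho+1)$ and $\nu=\eta/3$. The vectors
$$
v=1_{X},\qquad v'=\max(1_{X},(1+\epsilon)1_{Y})
$$
lie in $C$, and $0\leq v_{i}'-v_{i}\leq\epsilon$ for $i\in X\cup\{0\}$. Apply \eqref{E-lift} with $S=X\setminus\{0\}$ to the points of $K$ given by
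$$
x_{i}=a_{i}+\nu(v_{i}-v_{0}),\qquad y_{i}=a_{i}+\nu(v_{i}'-v_{0}'),
$$
which differ by at most $\nu\epsilon$ on $S$. For the resulting point $z$, put $v_{i}''=v_{0}'+(z_{i}-a_{i})/\nu$. These numbers equal $1+\epsilon$ on $X\cap Y$ and $1$ on $X\setminus Y$. Outside $X$, their absolute values are at most $(\rho+1)\epsilon=1$. As their range is at most $3$, we have $v''\in C$. Its level set for $t=1+\epsilon$ is $X\cap Y$, which proves the claim.

Let $X_{i}$ be the least member of $\mathcal{F}$ that contains $i$. A set belongs to $\mathcal{F}$ if and only if it contains $X_{i}$ for each of its elements $i$. Thus, $C$ is the convex cone given by $v_{i}\leq v_{j}$ for all $i\in N$ and $j\in X_{i}$, and $K$ is convex near $a$. The set $K$ is closed. It is also connected, since the points with entries $\max(x_{i},y_{i}+t)$, $t\leq0$, join any $x\in K$ to $\max(x,y)$ for $y\in K$. By the Tietze--Nakajima theorem, $K$ is convex.

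Put $c_{ij}=\max_{x\in K}(x_{i}-x_{j})$, and let $K'\supseteq K$ be defined by $x_{0}=0$ and $x_{i}-x_{j}\leq c_{ij}$ for all $i,j\in N$. By convexity, the difference inequalities that describe $K$ near $a$ hold throughout $K$, and hence throughout $K'$. So $K$ is both open and closed in the connected set $K'$. It follows that $K=K'$, which has the form \eqref{E-K}.

Conversely, let $K$ have this form. Then $\rho(K)\leq2$ by Theorem~\ref{T-main}. For a box, the coordinates are independent, and $\rho(K)=1$.

If $K$ is not a box, then $c_{ij}<c_{i0}+c_{0j}$ for some distinct $i,j\geq1$. By Lemma~\ref{L-ext} and the triangle inequality, the values $x_{j}=t$ and $x_{i}=t+c_{ij}$ extend to a point of $K$ for every $t$ in the nondegenerate interval $[-c_{0j},c_{i0}-c_{ij}]$. Choose $t$ and $t+\delta$ in this interval with $\delta>0$, and let $y$ be an extension for $t+\delta$. We disclose $r_{j}=t$ first, which forces $x_{j}=t$. We continue with $r_{i}=y_{i}+\delta$, and with $r_{l}=y_{l}$ for the other $l$. The minimum is at most $\delta$, whereas $r_{i}-x_{i}\geq2\delta$. Hence, $\rho(K)\geq2$.
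\end{proof}

\section{Application to Location Analysis}
\label{S-ALA}

Suppose that $n$ facilities are to be placed, in this order, at points $X_{1},\ldots,X_{n}$ of $\mathbb{R}^{d}$ with the Chebyshev norm. Facility $k$ serves finitely many clients at points $R_{kj}$, with weights $w_{kj}>0$ and addends $a_{kj}\geq0$. Its clients become known just before it is placed. The multifacility minimax problem is to minimize
\begin{equation}
\max\Bigl\{\max_{k,j}\bigl(w_{kj}\|X_{k}-R_{kj}\|+a_{kj}\bigr),\ \max_{k<l}\psi_{kl}(\|X_{k}-X_{l}\|)\Bigr\},
\label{P-loc}
\end{equation}
where the known functions $\psi_{kl}:[0,\infty)\to[0,\infty)$ are nondecreasing and lower semicontinuous. The classical problem has $\psi_{kl}(t)=v_{kl}t$ with $v_{kl}\geq0$. We put $w_{k}=\max_{j}w_{kj}$.

\begin{theorem}\label{T-loc}
Let the $nd$ coordinates be subject to known feasible constraints of the form \eqref{E-K}, and let the numbers $w_{k}$ satisfy \eqref{E-kappa}. Then the facilities can be placed on-line with ratio $\rho_{2}(\kappa)$, and with ratio $\rho_{1}(\kappa)$ if all $\psi_{kl}$ are convex. For every $d$, these are the least ratios valid for all such problems, and the second is the least already for linear $\psi_{kl}$.
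\end{theorem}
\begin{proof}
We list the coordinates facility by facility. The first term of \eqref{P-loc} is the maximum, over all facilities $k$ and coordinates $i$, of the functions $\max_{j}(w_{kj}|t-R_{kji}|+a_{kj})$ at $t=X_{ki}$. Each of them is a local cost of weight $w_{k}$, centered at the coordinate of a heaviest client. The second term is an interaction cost built from the functions $\psi_{kl}(\max(0,t))$. The upper bounds now follow from Theorem~\ref{T-main}.

The examples in the proof of that theorem are location problems on a line. They extend to $\mathbb{R}^{d}$ by fixing the other coordinates at $0$.
\end{proof}

In particular, the classical problem with arbitrary weights has ratio at most $(3+\sqrt{5})/2$ whenever the facilities are opened in nonincreasing order of $w_{k}$. The change of coordinates $(s,t)\mapsto(s+t,s-t)$ transfers the theorem to the rectilinear plane, with the constraints written in the new coordinates.

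The parameter $\kappa$ ignores whether a light facility is actually tied to a later heavy one. We finish with a formula that determines, within an absolute constant factor, the best ratio for each individual network and order of opening.

\begin{theorem}\label{T-inst}
Consider the classical problem without constraints. Let the graph of pairs with $v_{kl}>0$ be connected, and let $\ell_{ij}$ be its shortest path distances for the edge lengths $1/v_{kl}$. Define
$$
e_{j}=\min_{i\leq j}\left(\frac{1}{w_{i}}+\ell_{ij}\right),
\qquad
\gamma=\max_{j\leq k}\frac{e_{j}}{1/w_{k}+\ell_{jk}}.
$$
Then the best ratio over all client data with the given $w_{k}$ lies between $\max(1,\gamma-1)$ and $8\gamma+4$.
\end{theorem}
\begin{proof}
The problem splits into independent coordinates, so we take $d=1$ and use the notation of Section~\ref{S-OP}.

Let a policy have ratio $\rho$, and fix $j<k$. Put $y_{l}=\min_{i\leq j}(1/w_{i}+\ell_{il})$. Give each facility $l$ one client with zero addend, at $r_{l}=0$ for $l\leq j$ and at $r_{l}=y_{l}$ for $l>j$. The vector $\bm{y}$ shows that $\theta\leq1$. The policy takes $x_{j}=0$, since the first $j$ stages agree with the zero input. Hence,
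$$
e_{j}-\ell_{jk}\leq y_{k}=(r_{k}-x_{k})+(x_{k}-x_{j})\leq\rho(1/w_{k}+\ell_{jk}).
$$
As the quotients with $j=k$ are at most $1$, we obtain $\rho\geq\gamma-1$.

For the upper bound, replace each center $r_{j}$ by $r_{j}'=r_{i}$, where $i$ attains the minimum in $e_{j}$. The truncated problems are linear programs, and their minima are attained. A vector $\bm{z}$ optimal at a stage $l\geq j$ satisfies $|z_{j}-r_{j}'|\leq e_{j}\theta_{l}$. Lemma~\ref{L-ext} applies with $c_{ij}(\tau)=\tau\ell_{ij}$. We use rule \eqref{E-rule} with the new centers and $\lambda=8\gamma+4$, omitting the index $0$ and starting from $x_{1}=r_{1}'$.

Fix $k$ and a vector $\bm{y}$ optimal at stage $k$, and construct the chain $i_{0},\ldots,i_{m}$ as before. If $m=0$, then $y_{k}-x_{k}\leq e_{k}\theta_{k}\leq\theta_{k}/w_{k}$. Otherwise, put $u_{0}=1/w_{k}$ and $u_{t+1}=u_{t}+\ell_{i_{t}i_{t+1}}$, so that $e_{i_{t}}\leq\gamma u_{t}$. Let $T$ equal $\tau_{t}$ on $[u_{t},u_{t+1})$ and $\tau_{0}$ to the left of $u_{0}$, and let $J$ be its integral over $[u_{0},u_{m})$.

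Let $P$ consist of those $s<m$ for which $[u_{s},u_{s+1})$ contains a number $2^{l}u_{0}$ with integer $l\geq0$. Note that $0\in P$. For $s\in P$, take the largest such $l$. The next element $s'$ of $P\cup\{m\}$ has $u_{s'}\leq2^{l+1}u_{0}$. Comparison with a vector optimal at stage $i_{s}$ gives
\begin{align*}
r_{i_{s}}'-r_{i_{s'}}'
&\leq\tau_{s}(e_{i_{s}}+e_{i_{s'}}+u_{s'}-u_{s})\\
&\leq(2\gamma+1)2^{l+1}u_{0}\tau_{s}
\leq\lambda\int_{2^{l-1}u_{0}}^{2^{l}u_{0}}T(u)\,du.
\end{align*}
For $s=0$, the same bound holds with $y_{k}$ in place of $r_{k}'$. Different $s$ have different $l$, and summation yields $y_{k}-r_{i_{m}}'\leq\lambda(u_{0}\tau_{0}/2+J)$.

As in \eqref{E-chain}, we have $x_{k}-r_{i_{m}}'\geq\lambda J$. Therefore, $y_{k}-x_{k}\leq\lambda\theta_{k}/(2w_{k})$. By symmetry, the same bound holds for $x_{k}-y_{k}$, and so $f_{k}(x_{k})\leq(1+\lambda/2)\theta\leq\lambda\theta$. The interaction cost is at most $\lambda\theta$ by construction.
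\end{proof}

\section*{Conclusions}

We have determined the worst-case loss incurred when minimax problems under box and difference constraints are solved one coordinate at a time, with the interaction known in advance. For equal weights, the loss is a factor between $2$ and $3$, whose exact value depends on the type of interaction. One rule attains all these values, using one truncated minimum and one Kleene star per stage. No other bounded tropical polyhedra allow a finite factor for all orders of coordinates.

Our results do not give the exact ratios in a fixed dimension, nor the best randomized ratio for nonconvex interaction. The exact ratio for an individual network, which Theorem~\ref{T-inst} estimates within a constant factor, also remains to be found.

\end{document}
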